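# INCREMENTAL EXPECTATION-MAXIMIZATION ALGORITHM: CAN STEP SIZES REPLACE THE CONTROL VARIATE?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Incremental Expectation Maximization (i-EM) is regarded as slow, and faster descendants such as Fast Incremental EM (FIEM) add a control variate to it. When Gach, Fort and Moulines wrote i-EM as a Stochastic Approximation scheme, they gave it a step size but did not study its role. We show that this step size can do the work of the control variate, with a sharp threshold at 2. With $n$ examples, steps in $[0,2]$ may need order $n/\epsilon$ iterations to reach an $\epsilon$-stationary point, however they are chosen. If information is missing in every direction, periodic steps bounded by $2+o(1)$ need only $O(n^{2/3}/\epsilon)$ iterations. Near a point where EM has rate $1-1/\kappa$, long steps reduce the cost of halving the error from $n\kappa$ to $n+n^{3/4}\sqrt\kappa$, up to a factor $(n\kappa)^{o(1)}$. The term $n^{3/4}\sqrt\kappa$ is unavoidable for all linear span methods.

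***Index Terms***— Large Scale Learning, Non convex optimization, Incremental Expectation Maximization, Stochastic Approximation, Long step sizes.

## 1. INTRODUCTION

For a latent variable model in an exponential family, an iteration of EM [1] averages $n$ conditional expectations and then solves a minimization problem. Incremental versions compute only one or a few of these expectations per iteration. The oldest is i-EM [2], which stores the latest expectation of each example and works with their average. Later methods use variance reduction: sEM-vr [3], FIEM [4] and SPIDER-EM [7]. After an initial pass over the data, the known costs of making the mean squared gradient smaller than $\epsilon$ are $O(n/\epsilon)$ for i-EM [4], $O(n^{2/3}/\epsilon)$ or $O(\sqrt n/\epsilon^{3/2})$ for FIEM [4, 5, 6], and $O(\sqrt n/\epsilon)$ for SPIDER-EM [7].

To present i-EM and FIEM in one framework, Gach, Fort and Moulines [5, Algorithm 2] insert a step size $\gamma_k$ in i-EM, the original algorithm being $\gamma_k=1$. This parameter looks useless. It only sets how fast the iterate follows an average that itself needs $n$ iterations to be renewed. We ask whether the choice of $\{\gamma_k\}$ alone can change the complexity of i-EM.

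Section 2 gives the setting and Section 3 the answer. Steps in $[0,2]$ cannot improve the order $n/\epsilon$ (Proposition 1). Under a coercivity assumption, steps barely above 2 give the order $n^{2/3}/\epsilon$ (Proposition 2). Without that assumption, long steps give i-EM a nearly optimal local rate (Propositions 3 and 4). To our knowledge, these are the first improvements on the order of complexity of i-EM, and this local rate had not been established for any EM algorithm. Section 4 contains the proofs.

Acceleration by long steps is known for gradient descent [8, 9, 10, 11, 12], and over-relaxation is classical for batch EM [13]. In those methods a long step multiplies an exact descent direction. In i-EM it extrapolates along a stale, biased direction, and the values computed at the extrapolated point then stay in the memory. For gradient methods, the order $n+n^{3/4}\sqrt\kappa$ is reached by combining variance reduction with momentum [14, 15], and it is optimal [16]. We add neither device to i-EM.

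## 2. INCREMENTAL EM WITH STEP SIZES

For $n\ge2$, the objective function is $F=n^{-1}\sum_{i=1}^n\mathcal L_i+\mathsf R$, where

$$\mathcal L_i(\theta)=-\log\int_{\mathsf Z}h_i(z)\exp\big(\langle s_i(z),\phi(\theta)\rangle-\psi(\theta)\big)\,\mu(\mathrm dz).$$

**A1** *The parameter set $\Theta\subseteq\mathbb R^d$ is open and $\mu$ is $\sigma$-finite. All functions are measurable, $h_i\geq0$, $s_i$ and $\phi$ are $\mathbb R^q$-valued, and each $\mathcal L_i$ is finite.*

**A2** *The mean $\bar s_i(\theta)$ of $s_i$ under the probability proportional to the integrand exists. For each $s\in\mathbb R^q$, the function $\psi-\langle s,\phi\rangle+\mathsf R$ has a unique minimizer $\mathsf T(s)$.*

Set $G_i=\bar s_i\circ\mathsf T$, $G=n^{-1}\sum_iG_i$, $h(s)=G(s)-s$ and $V=F\circ\mathsf T$.

**A3** *The maps $\phi,\psi,\mathsf R,\mathsf T$ are $C^1$. The Jacobian $B(s)$ of $\phi\circ\mathsf T$ is symmetric, with spectrum in $[v_{\min},v_{\max}]\subset(0,\infty)$. The map $Bh$ is $L_{\dot V}$-Lipschitz, and for all $s,s'$,*

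$$n^{-1}\textstyle\sum_i\|G_i(s)-G_i(s')\|^2\le L^2\|s-s'\|^2 .\tag{1}$$

These are the assumptions of [5], except that (1) is weaker than the Lipschitz condition imposed there on each $G_i$.

### 2.1. EM in the statistic space

EM is the iteration of $G$, and $\nabla V=-Bh$ [6, Proposition 1]. By A3, $\phi\circ\mathsf T$ is onto $\mathbb R^q$. The log-Laplace transform of $s_i$ under $h_i\,\mathrm d\mu$ is therefore finite and smooth on $\mathbb R^q$, and $G_i$ is its gradient evaluated at $\phi\circ\mathsf T$. Hence $G_i$ is $C^1$ with Jacobian $\Sigma_i(s)B(s)$, where $\Sigma_i(s)\succeq0$ is the posterior covariance of $s_i$.

### 2.2. The i-EM algorithm

Given $\widehat S^0$, set $\mathsf S_{0,i}=G_i(\widehat S^0)$ and $\widetilde S^0=G(\widehat S^0)$. Iteration $k+1$ draws $I_{k+1}$ uniformly in $\{1,\dots,n\}$, independently of the past. It *refreshes* the corresponding memory entry by setting $\mathsf S_{k+1,I_{k+1}}=G_{I_{k+1}}(\widehat S^k)$, and keeps the other entries. It then *moves*:

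$$\widetilde S^{k+1}=n^{-1}\textstyle\sum_i\mathsf S_{k+1,i},\qquad \widehat S^{k+1}=\widehat S^k+\gamma_{k+1}\big(\widetilde S^{k+1}-\widehat S^k\big).\tag{2}$$

FIEM draws a second index $J$ and adds $G_J(\widehat S^k)-\mathsf S_{k+1,J}$ inside the parenthesis. Thus i-EM is FIEM with its two indices forced to coincide.

We allow $\gamma_k=0$ for readability. By continuity, the zeros in Propositions 2 and 3 can be replaced by a small enough positive number.

## 3. i-EM: CONVERGENCE RATES

Let $\Delta=V(\widehat S^0)-\inf V$. As in [5], for a stopping index $K<K_{\max}$ independent of the run, set

$$\mathsf E_0=\mathbb E\|\nabla V(\widehat S^K)\|^2,\quad \mathsf E_1=\mathbb E\|h(\widehat S^K)\|^2,\quad \mathsf E_2=\mathbb E\|\widetilde S^{K+1}-G(\widehat S^K)\|^2 .$$

The global upper bound uses one more assumption.

**A4** *There is $\alpha>0$ such that $\langle B(s)v,\,G(s+v)-G(s)\rangle\ge\alpha\|v\|^2$ for all $s,v$.*

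When $B$ is constant, A4 says that the average posterior covariance is bounded below, so some information is missing in every direction. For instance, let $Z_i\sim\mathcal N(\theta,\mathrm I)$ and $\mathsf R=0$. Suppose that the Hessian of $z\mapsto-\log f(Y_i|z)$ lies between $-(1-c)\mathrm I$ and $c'\mathrm I$, with $c,c'>0$. The Cramér–Rao and Brascamp–Lieb inequalities give $(1+c')^{-1}\mathrm I\preceq\Sigma_i\preceq c^{-1}\mathrm I$. Then A1 to A4 hold, and $F$ need not be convex.

The simplest case is the scalar model

$$Z_i\sim\mathcal N(\theta,1),\qquad Y_i\mid Z_i\sim\mathcal N(Z_i,\kappa-1),\qquad\kappa\ge16 .\tag{3}$$

Here $G_i(s)=(1-1/\kappa)s+Y_i/\kappa$, and $V(s)-\inf V=(s-s^\star)^2/(2\kappa)$ with $s^\star=n^{-1}\sum_iY_i$. A1 to A4 hold with $v_{\min}=v_{\max}=L=L_{\dot V}=1$ and $\alpha=1/2$.

**Proposition 1** *In model (3), for all indices $I_k$ and all steps $\gamma_k\in[0,2]$,*

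$$|\widehat S^k-s^\star|\ge\tfrac12|\widehat S^0-s^\star|\qquad\text{for }k\le n\kappa/8 .$$

*In particular, if $K_{\max}\ge2n$ and $\kappa=8K_{\max}/n$, then $\min_{k\le K_{\max}}|h(\widehat S^k)|^2\ge n\Delta/(16K_{\max})$.*

The bound holds path by path, so it covers adaptive steps and adaptive stopping.

To cross the threshold, let $\eta>0$, let $r\le n^{1/3}$ be an odd positive integer, and set

$$b=\lceil n^{2/3}\rceil,\qquad p=1-(1-1/n)^b,\qquad\Gamma=\eta/p^2,\qquad\beta=(\Gamma-1)^{1/r}.$$

Take $\gamma_1=1$, then repeat the pattern

$$\underbrace{0,\dots,0}_{b-1},\ \underbrace{1+\beta,\dots,1+\beta}_{r},\ \underbrace{0,\dots,0}_{b-1},\ 1 .\tag{4}$$

**Proposition 2** *Assume A1 to A4. There exist $\eta,n_0,C$, depending only on $v_{\min},v_{\max},L,L_{\dot V},\alpha$, with the following property. Let $n\ge n_0$, $t_{\max}\ge1$ and $K_{\max}=1+t_{\max}(2b+r-1)$. Let $K$ be uniform on $\{1+t(2b+r-1):0\le t<t_{\max}\}$. Then i-EM with the steps (4) satisfies*

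$$v_{\max}^{-2}\,\mathsf E_0\le\mathsf E_1+\mathsf E_2\le C\,\frac{n^{2/3}}{K_{\max}}\,\Delta .$$

With the largest admissible $r$, every step is at most $2+O(n^{-1/3}\log n)$. The constant 2 in Proposition 1 is therefore sharp. With $r=1$, each period has one long step and only two maximizations. The bound on $\mathsf E_1$ has the order obtained for FIEM in [5, Proposition 1], where the bound on $\mathsf E_2$ is of order $n^{4/3}/K_{\max}$.

If A4 fails, one may store $(1-a)\widehat S^k+aG_i(\widehat S^k)$ in the memory, as MISO does [17]. This replaces $(h,B)$ by $(ah,B/a)$, and A4 then holds for $a=v_{\min}/(2v_{\min}+2Lv_{\max})$. The same proof gives Proposition 2 for this variant under A1 to A3 alone. We do not know whether A4 can be dropped for (2) itself, or whether some steps reach the order $\sqrt n/\epsilon$ of SPIDER-EM.

We now turn to the linear rate at a limit point. A4 is no longer needed.

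**A5** *$h(s^\star)=0$, and the Jacobian of $G$ at $s^\star$ has spectral radius at most $1-1/\kappa$, where $\kappa\geq1$.*

This spectral radius is the rate of EM, that is, the largest fraction of missing information [1]. Set $\|v\|_\star^2=\langle B(s^\star)v,v\rangle$ and $L_\star=\max(1,L\sqrt{v_{\max}/v_{\min}})$.

**Proposition 3** *For every $\omega>0$ there is $C_\omega<\infty$ with the following property. For all $n,\kappa,L_\star$, there is a deterministic step sequence, depending only on $(\omega,n,\kappa,L_\star)$, with period*

$$\tau\le C_\omega\big(n+n^{3/4}\sqrt{L_\star\kappa}\big)(n\kappa L_\star)^\omega ,$$

*such that, under A1 to A3 and A5, for all $\widehat S^0$ in a neighborhood $\mathcal U$ of $s^\star$,*

$$\mathbb P\Big(\|\widehat S^{j\tau}-s^\star\|_\star\le2^{-j}\|\widehat S^0-s^\star\|_\star\ \text{ for all }j\ge0\Big)\ge0.9 .$$

*If the maps $G_i$ are affine, one may take $\mathcal U=\mathbb R^q$.*

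The affine case includes (3) and the Gaussian example of [5, Section 4]. For comparison, halving the error costs order $n\kappa$ expectations for EM, and at least that order for i-EM with steps in $[0,2]$ in model (3). The local analysis of sEM-vr [3] gives order $n+\kappa^2$. Proposition 3 is a complexity statement: its constants are large, and we do not quantify $\mathcal U$ outside the affine case.

The main idea is to alternate two *conjugate* steps, $1/\gamma+1/\gamma'=1$. This turns (2) into a damped leapfrog scheme, in which the lag of the memory acts as momentum.

Call *span method* any algorithm started at $0$ whose query points and output lie in the linear span of the values of the $G_i$ already computed. This class contains EM, i-EM, sEM-vr, FIEM and SPIDER-EM, with any steps and any added momentum. The next statement transfers the construction of [16, Theorem 4.1] to EM.

**Proposition 4** *Let $\kappa\ge16\sqrt n$. There is a model with affine $G_i$, satisfying A1 to A3 and A5 with $B=\mathrm I$ and $L=2$, on which every span method needs at least $n^{3/4}\sqrt\kappa/8$ conditional expectations to halve the distance to $s^\star$.*

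For bounded $L_\star$ and $\kappa\ge16\sqrt n$, Proposition 3 is thus optimal up to the factor $(n\kappa)^\omega$. For smaller $\kappa$, its period is within such a factor of the cost of the initial pass.

## 4. PROOFS

For a random vector, $\|\cdot\|_2$ denotes the $L^2$ norm. For the current memory $\mathsf S$, set

$$D(y)^2=n^{-1}\textstyle\sum_i\|G_i(y)-\mathsf S_i\|^2 .$$

By (1), $D$ is $L$-Lipschitz. A refresh at $y$ changes $\widetilde S$ by an increment with conditional mean $(G(y)-\widetilde S)/n$ and conditional second moment $D(y)^2/n^2$. To *center* the algorithm at a root $s^\star$ means to subtract $s^\star$ from $\widehat S$ and $\widetilde S$, and $G_i(s^\star)$ from $\mathsf S_i$.

### 4.1. Proof of Proposition 1

After centering, $G_i(s)=Ms$ with $M=1-1/\kappa$. Let $d_k=\widetilde S^k-\widetilde S^{k-1}$. We use the free energy of [2],

$$\Phi=\tfrac12\widehat S^2-\widetilde S\,\widehat S+\frac1{2Mn}\sum_i\mathsf S_i^2\ \ge\ \tfrac12(\widehat S-\widetilde S)^2 ,$$

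whose initial value is $(\widehat S^0)^2/(2\kappa)$.

As a function of $\mathsf S_i$, $\Phi$ equals $(\mathsf S_i-M\widehat S)^2/(2Mn)$ plus a constant. So the $k$th refresh lowers it by $nd_k^2/(2M)$. As a function of $\widehat S$, it equals $\frac12(\widehat S-\widetilde S)^2$ plus a constant, and a move multiplies this term by $(1-\gamma_k)^2\le1$. Hence

$$(\widehat S^k-\widetilde S^k)^2+n\textstyle\sum_{j\le k}d_j^2\le(\widehat S^0)^2/\kappa .$$

By Cauchy–Schwarz, $|\widehat S^k-M\widehat S^0|\le\sqrt{(1+k/n)/\kappa}\,|\widehat S^0|\le\sqrt{3/16}\,|\widehat S^0|$. The first claim follows from $15/16-\sqrt{3/16}>1/2$. The second follows from $h(s)=-s/\kappa$. ∎

### 4.2. Proof of Proposition 2

As in the analyses of SAGA [18] and FIEM [4, 6], we couple a descent inequality with a recursion for the memory. The constants $C$, and those hidden in $\lesssim$, depend only on the constants in A3 and A4. We take $\eta$ small, then $n_0$ so large that $p\le\eta^2$. Thus $\beta\ge1$. Note that $p\asymp n^{-1/3}$, so $r/n\lesssim p^2\asymp\sqrt{p/n}$.

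**Blocks.** Performing $b$ consecutive refreshes at a point $y$ transforms $\widetilde S$ into

$$\widetilde S+p\,(G(y)-\widetilde S)+\xi,\qquad\mathbb E\|\xi\|^2\le p\,D(y)^2/n .\tag{5}$$

To see this, let $\chi_i$ indicate that $i$ is drawn, and let $a_i=G_i(y)-\mathsf S_i$. Then $\xi=n^{-1}\sum_i(\chi_i-p)a_i$. With $c=\mathrm{Cov}(\chi_1,\chi_2)=(1-2/n)^b-(1-1/n)^{2b}\le0$,

$$n^2\,\mathbb E\|\xi\|^2=\mathbb E[\chi_1(1-\chi_2)]\textstyle\sum_i\|a_i\|^2+c\,\|\sum_ia_i\|^2\le p\sum_i\|a_i\|^2 .$$

Now condition on the start of a period, where $\widehat S=\widetilde S=x$ because the last step was 1. Write $h=h(x)$, let $D_0$ be the value of $D(x)$ at that time, and set

$$e=D_0/\sqrt{np},\qquad g=\|h\|+e,\qquad R=\Gamma p=\eta/p .$$

The period consists of a block at $x$, then $r$ moves to points $y_1,\dots,y_r$, then a block at $y_r$ ending with a unit step. By (5), after the first block $u:=\widetilde S-x$ satisfies $\|u-ph\|_2\le pe$. This block does not increase $D(x)$.

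**The $r$ moves.** For $j<r$, let $d_j$ be the increment of $\widetilde S$ due to the refresh at $y_j$. Each move multiplies $\widetilde S-\widehat S$ by $-\beta$, so

$$y_j-x=(1-(-\beta)^j)\,u+\textstyle\sum_{i<j}(1-(-\beta)^{j-i})\,d_i .\tag{6}$$

Let $a=\max_{j\le r}\beta^{-j}\|y_j-x\|_2$. The refresh at $y_i$ adds at most $L^2\|y_i-x\|_2^2/n$ to $\mathbb ED(x)^2$. On arrival at $y_j$ we therefore have

$$\|D(y_j)\|_2\le D_0+2L\beta^ja .\tag{7}$$

It follows that

$$\textstyle\sum_{j<r}\beta^{-j}\|d_j\|_2\le(r/n)(D_0+2La)\lesssim pe+p^2a .$$

Then (6) gives $a\lesssim pg+p^2a$, hence $a\lesssim pg$. Since $r$ is odd, $1-(-\beta)^r=\Gamma$. From (6) and (7),

$$\max_j\|y_j-x\|_2\lesssim Rg,\qquad\|y_r-x-Rh\|_2\lesssim R(e+p^2g),\qquad\textstyle\sum_{j<r}\|d_j\|_2\lesssim pg .$$

**Descent.** By (5), the period ends at the point $x^+$ given by

$$x^+-x=p\,(G(y_r)-G(x))+ph+(1-p)\big(u+\textstyle\sum_{j<r}d_j\big)+\xi ,$$

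where $\|\xi\|_2\le\sqrt{p/n}\,(D_0+2L\Gamma a)\lesssim pg$. Thus

$$x^+-x=p\,\big(G(x+Rh)-G(x)\big)+\varrho,\qquad\|\varrho\|_2\lesssim\eta e+\eta^2g,$$

and $\|x^+-x\|_2\lesssim\eta g$. We use $\nabla V=-Bh$, the smoothness of $V$, and A4 with $v=Rh$. For small $\eta$,

$$\mathbb EV(x^+)-V(x)\le-\alpha\eta\|h\|^2+C\eta\|h\|e+C\eta^2g^2\le-\tfrac12\alpha\eta\|h\|^2+C'\eta e^2 .\tag{8}$$

**Memory.** An entry is missed by both blocks with probability $(1-p)^2$, and entries last refreshed at $x$ do not contribute to $D(x)$. At the end of the period,

$$\mathbb ED(x)^2\le(1-p)^2D_0^2+(p+r/n)L^2\max_j\|y_j-x\|_2^2\le(1-p)^2D_0^2+C\eta^2g^2/p .$$

Moreover $D(x^+)^2\le(1+p)D(x)^2+(1+1/p)L^2\|x^+-x\|^2$. Divide by $np$ and use $np^3\asymp1$. For small $\eta$, the next value $e^+$ of $e$ satisfies

$$\mathbb E(e^+)^2\le(1-p)e^2+C\eta^2pg^2\le(1-p/2)e^2+C'\eta^2p\|h\|^2 .\tag{9}$$

**Conclusion.** Index the periods by $t$. Smoothness gives $\|h(\widehat S^0)\|^2\le2L_{\dot V}\Delta/v_{\min}^2$. Since $x_0=\widehat S^0+h(\widehat S^0)$, we get $V(x_0)-\inf V\lesssim\Delta$ and $e_0^2/p\lesssim\Delta$. Summing (8) and (9) over $t<t_{\max}$ yields

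$$\sum_t\mathbb E\|h(x_t)\|^2\lesssim\frac\Delta\eta+\sum_t\mathbb Ee_t^2,\qquad\sum_t\mathbb Ee_t^2\lesssim\Delta+\eta^2\sum_t\mathbb E\|h(x_t)\|^2 .$$

For small $\eta$, both sums are $\lesssim\Delta/\eta$. Since $\widetilde S^K=\widehat S^K$ and $D_0/n\le e$, we also have $\mathsf E_2\le2\mathsf E_1+2t_{\max}^{-1}\sum_t\mathbb Ee_t^2$. The result follows from $K_{\max}\lesssim n^{2/3}t_{\max}$. ∎

### 4.3. Proof of Proposition 3

Center the algorithm at $s^\star$, and write $\|\cdot\|$ and $L$ for $\|\cdot\|_\star$ and $L_\star$. Then (1) still holds. By Section 2.1, the Jacobians $M_i$ of the $G_i$ at $s^\star$ are self-adjoint and nonnegative for this norm. Hence $H=\mathrm I-n^{-1}\sum_iM_i$ is self-adjoint, with eigenvalues $\lambda\in[1/\kappa,1]$. We identify a function of $\lambda$ with the corresponding function of $H$, and set

$$w_\nu(\lambda)=\min\{1,1/(\nu\lambda)\}.$$

Until the last step we study the *linearized* algorithm, in which $G_i(s)=M_is$.

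Let $\ell\ge c\log n$ be an integer, where $c$ is a large universal constant. The constants hidden in $\lesssim$ are now universal. A *word* is a finite list of steps. The *waiting word* $\mathcal Z$ consists of $n\ell$ zeros. Except with probability at most $ne^{-\ell}$, it visits every example and leaves the algorithm *synchronized*: $\mathsf S_i=M_i\widehat S$ for all $i$.

In Lemmas 1 to 3 we condition on the success of all waiting words. This does not affect the law of the other draws. Each word then maps a synchronized input $x$ to a synchronized output. For example, $\mathcal E_t=(t,\mathcal Z)$ maps $x$ to $(\mathrm I-tH)x$.

#### Conjugate steps

For $\nu\ge4$, let $\gamma\ge\gamma'$ solve $\gamma+\gamma'=\gamma\gamma'=\nu$. Then $\gamma\le\nu$ and $1<\gamma'\le1+4/\nu$. The word $\mathcal R_\nu$ consists of the step 1, then $n\ell$ repetitions of $(\gamma,\gamma')$, then $\mathcal Z,\mathcal E_1,\mathcal E_1$. Set $\delta_\nu=\ell^3L\nu/\sqrt n$.

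**Lemma 1** *If $\nu\ge\ell^2$ and $\delta_\nu\le1$, then $\mathcal R_\nu$ maps $x$ to $P_\nu(H)x+\zeta$, where $P_\nu$ is deterministic and*

$$|P_\nu|\le w_\nu^2,\qquad\|w_\nu^{-1/2}\zeta\|_2\le\delta_\nu\,\|\nu Hw_\nu^{1/2}x\| .$$

*Proof.* Let $x_{-1}=x_0=(\mathrm I-H)x$ be the point reached by the unit step. Let $x_1,\dots,x_{2n\ell}$ be the next iterates, with $\gamma_k=\gamma$ for odd $k$ and $\gamma_k=\gamma'$ for even $k$. By (2) and conjugacy,

$$\widetilde S^k-x_k=(x_{k-1}-x_k)/\gamma_{k+1}.$$

Hence $x_{k+1}=x_{k-1}+\gamma_{k+1}(\widetilde S^{k+1}-\widetilde S^k)$. With $\rho=1-1/n$, this reads

$$x_{k+1}=\rho\,x_{k-1}+n^{-1}(\mathrm I-\gamma_{k+1}H)x_k+n^{-1}\gamma_{k+1}\xi_{k+1},\tag{10}$$

where the $\xi_k$ are martingale increments and $\|\xi_{k+1}\|_2\le\|D(x_k)\|_2$. Let $X=\max_k\|x_k-x\|_2$. A refresh changes $\mathbb ED(x)^2$ into at most $\rho\,\mathbb ED(x)^2+L^2X^2/n$. So $\|D(x)\|_2\le LX$ throughout, and $\|\xi_k\|_2\le2LX$.

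*Impulse response.* Fix $\lambda$ and set $c_k=1-\gamma_k\lambda$. Then

$$c_kc_{k+1}=\sigma^2:=1-\nu\lambda(1-\lambda),$$

where $\sigma$ is nonnegative or imaginary. Let $z_\pm$ be the roots of $z^2-(\sigma/n)z-\rho$, and let $f_j=(z_+^j-z_-^j)/(z_+-z_-)$. By induction, the response of (10) at time $k$ to a unit impulse at time $j\le k$ is

$$\Psi_{k,j}=f_{k-j+1}\quad(k-j\text{ even}),\qquad\Psi_{k,j}=c_kf_{k-j+1}/\sigma\quad(k-j\text{ odd}),$$

extended by continuity at $\sigma=0$.

Since $\nu\le\sqrt n$, we have $|z_+-z_-|\ge1$. Let $\bar z=\max|z_\pm|$. If $\sigma^2\le0$, then $\bar z^2=\rho$. If $\sigma\in[0,1]$, then $\bar z\le1$ and $\bar z^2\le\rho+\sigma/n$. Thus $\bar z\le1$ always, and $\bar z^2\le1-1/(8n)$ when $\sigma^2\le3/4$.

We have $|f_j|\le2\bar z^j$ and $f_{2j}=(\sigma/n)\sum_{i=0}^{j-1}z_+^{2i}z_-^{2(j-1-i)}$. Therefore, for $0\le j\le k\le2n\ell$,

$$|\Psi_{k,j}|\lesssim\bar z^{\,k-j}\quad(k-j\text{ even}),\qquad|\Psi_{k,j}|\lesssim\frac{\ell\,|c_k|}{1+|\sigma|}\,\bar z^{\,k-j-1}\quad(k-j\text{ odd}).\tag{11}$$

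Always $|c_k|\le\max(1,\nu\lambda)$ and $(1+|\sigma|)^2\ge\nu\lambda(1-\lambda)$. For even $k$, we also have $|c_k|\le1-\lambda+4/\nu$, which gives

$$|c_k|/(1+|\sigma|)\lesssim w_\nu^{1/2}\qquad(k\text{ even}).\tag{12}$$

*Mean.* We have $\mathbb Ex_k=(1-\lambda)u_k\,x$, where $u_{-1}=u_0=1$ and $u_k=\Psi_{k,0}+\rho\Psi_{k,1}$ for $k\geq1$. Set $P_\nu=(1-\lambda)^3u_{2n\ell}$.

Suppose first that $\nu\lambda\le1$. The coefficients $\rho$ and $c_k/n$ are nonnegative, with sum in $[1-\nu\lambda/n,1]$. So $0\le u_k\le1$ and $1-u_k\le k\nu\lambda/n\le2\ell\nu\lambda$. In particular $|P_\nu|\le1$.

Suppose now that $\nu\lambda>1$. By (11) and (12),

$$(1-\lambda)|u_k|\lesssim\ell\sqrt{\nu\lambda},\qquad|P_\nu|\lesssim\ell(1-\lambda)^3\bar z^{\,2n\ell-2}.$$

If $\sigma^2\le3/4$, the last bound is $\lesssim\ell e^{-\ell/8}$. Otherwise $\nu\lambda(1-\lambda)<1/4$, which forces $\lambda>3/4$ and $1-\lambda<1/(3\nu)$, so the bound is $\lesssim\ell\nu^{-3}$. In both cases $|P_\nu|\le\nu^{-2}\le w_\nu^2$, because $\ell\ge c\log n$ and $\ell^2\le\nu\le\sqrt n$.

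The two cases together also give

$$\max_k\|\mathbb Ex_k-x\|\lesssim\ell\,\|\nu Hw_\nu^{1/2}x\|.\tag{13}$$

*Fluctuations.* We have $x_k-\mathbb Ex_k=n^{-1}\sum_{j\le k}\gamma_j\Psi_{k,j}\xi_j$. By (11) and (12), $\gamma_j|\Psi_{k,j}|\lesssim\ell\nu$ for all $k$, and $\gamma_j|\Psi_{k,j}|\lesssim\ell\nu\,w_\nu^{1/2}$ for even $k$. By orthogonality of the $\xi_j$,

$$\max_k\|x_k-\mathbb Ex_k\|_2+\|w_\nu^{-1/2}(x_{2n\ell}-\mathbb Ex_{2n\ell})\|_2\lesssim\ell^{-3/2}\delta_\nu X .\tag{14}$$

Since $\ell$ is large, (13) and (14) give $X\lesssim\ell\,\|\nu Hw_\nu^{1/2}x\|$. Insert this in (14), and use $\zeta=(\mathrm I-H)^2(x_{2n\ell}-\mathbb Ex_{2n\ell})$. ∎

#### A cascade

We next improve the exponents $\pm1/2$ in Lemma 1 to $\pm1$. For $N\ge\ell^2$, let $i_0$ be the largest integer with $2^{-i_0}N\ge\ell^2$, and set $\nu_i=2^{-|i|}N$. Let $\mathcal C_N$ be the concatenation of the $\mathcal R_{\nu_i}$ for $i=-i_0,\dots,i_0$.

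**Lemma 2** *If $\delta_N\le\ell^{-2}$, then $\mathcal C_N$ has length at most $6n\ell^2$ and maps $x$ to $P(H)x+\zeta$, where $P$ is deterministic and, with $\delta=\ell^6\delta_N$,*

$$|P|\le w_N^2,\qquad\|w_N^{-1}\zeta\|_2\le\delta\,\|NHw_Nx\| .\tag{15}$$

*Proof.* There are at most $\ell$ words, each of length at most $6n\ell$. Take $P=\prod_iP_{\nu_i}$, which satisfies the first bound.

Set $a_i=\min(1,2^{-i})$, so that $\max_{k\le j\le i}\nu_j=\nu_ia_k/a_i$. We have

$$\nu_i\lambda\prod_{j<i}|P_{\nu_j}|\le2\ell^2a_i\,N\lambda w_N,\qquad w_N^{-1}\prod_{j>k}|P_{\nu_j}|\le\frac{2\ell^2}{a_k},$$

$$\nu_i\lambda\,w_{\nu_i}^{1/2}w_{\nu_k}^{1/2}\prod_{k<j<i}|P_{\nu_j}|\le\frac{2a_i}{a_k}\qquad(k<i).$$

Indeed, if the product is nonempty, bound it by $w_{\nu_j}$ for its largest $\nu_j$. This value is at least $\nu_i/(2a_i)$, $Na_k/2$ and $\nu_ia_k/(2a_i)$ in the three cases. If the product is empty, use $\nu_{\pm i_0}\le2\ell^2$ in the first two inequalities, and bound the left side of the third by $\sqrt{\nu_i/\nu_k}$.

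Let $x_i$ and $\zeta_i$ be the input and the noise of word $i$, and let $g_i=\|\nu_iHw_{\nu_i}^{1/2}x_i\|_2$. Expand $x_i$ in terms of $x$ and the earlier noises. Lemma 1 gives

$$g_i/a_i\le2\ell^2\|NHw_Nx\|+2\delta_N\textstyle\sum_{k<i}g_k/a_k .$$

By induction, $g_i/a_i\le4\ell^2\|NHw_Nx\|$. Finally,

$$\|w_N^{-1}\zeta\|_2\le2\ell^2\delta_N\textstyle\sum_kg_k/a_k\le8\ell^5\delta_N\|NHw_Nx\| .\qquad∎$$

#### Nested long steps

The sampling noise restricts $N$ to about $\sqrt n$. To reach the scale $\kappa$, we nest long steps, in the spirit of [9, 10]. The idea of splitting a partial product at the highest differing digit comes from [10].

Fix an integer $m\ge16$ and set

$$\Lambda=m^2/4,\qquad Q=2m-2\le\Lambda,\qquad A=\Lambda^{2Q+2}.$$

Let $\mathcal W_0$ be a word satisfying (15) with $N=N_0$ and some $\delta$. Put $N_j=\Lambda^jN_0$ and $W_j=w_{N_j}$, and define

$$\mathcal W_j=\mathcal W_{j-1}\,\mathcal E_{t_1}\,\mathcal W_{j-1}\cdots\mathcal E_{t_Q}\,\mathcal W_{j-1}.$$

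Here $t_1,\dots,t_Q$ lists twice the numbers $N_{j-1}/(4\sin^2(k\pi/m))$, $1\le k<m$. They are all at most $N_j$.

**Lemma 3** *If $\delta\le2^{-J-1}A^{-4}$ and $N_J\ge100\kappa$, the output of $\mathcal W_J$ has $L^2$ norm at most $10^{-3}\|x\|$.*

*Proof. Noiseless part.* Let $P^{(j)}$ be the multiplier of $\mathcal W_j$ when all noises are set to zero. Then $P^{(j)}=(P^{(j-1)})^{Q+1}\varphi(z/4)^2$, where $z=N_{j-1}\lambda$ and

$$\varphi(y)=\prod_{k=1}^{m-1}\Big(1-\frac y{\sin^2(k\pi/m)}\Big),\qquad\varphi(\sin^2\vartheta)=\frac{\sin^2m\vartheta}{m^2\sin^2\vartheta}.$$

For $z\le4$, the second formula gives $|\varphi(z/4)|\le W_j$. For $z>4$, the identity $\prod_k\sin(k\pi/m)=m2^{1-m}$ gives $\varphi(z/4)^2\le z^Q/m^4$. By induction, $|P^{(j)}|\le W_j^2$. In particular $|P^{(J)}|\le10^{-4}$ on the spectrum of $H$.

*Partial products.* Call *pair of level $j$* a factor $(1-t\lambda)P^{(j-1)}$ with $0\le t\le N_j$. Its modulus is at most $W_{j-1}^2/W_j\le\min(\Lambda,\Lambda^2W_j)$. It is at most 1 unless $N_{j-1}\lambda\in(\Lambda^{-1},\Lambda)$, which for a given $\lambda$ happens at no more than two levels. Hence a product $\Pi$ of at most $Q$ pairs per level, with highest level $a$, satisfies

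$$|\Pi|\le A,\qquad W_0|\Pi|\le A\,W_a .\tag{16}$$

For the empty product we take $a=0$.

Index the copies of $\mathcal W_0$ in $\mathcal W_J$, in lexicographic order, by $l=(l_J,\dots,l_1)\in\{0,\dots,Q\}^J$. Copy $l$ is preceded by $l_i$ pairs of level $i$ and followed by $Q-l_i$ of them.

For $k<l$, let $j$ be the highest level at which $k$ and $l$ differ. Let $a$ be the highest level below $j$ with $k_a\ne Q$, and $b$ the highest level below $j$ with $l_b\ne0$. Each is zero if there is no such level. The noiseless multiplier $\Pi_{k,l}$ between the two copies has three factors:

- a product of pairs with highest level $a$;
- one long step and fewer than $Q$ pairs, all of level $j$;
- a product of pairs with highest level $b$.

By (16),

$$\mathsf K_{k,l}:=\sup_\lambda N_0\lambda W_0^2|\Pi_{k,l}|\le A^3\sup_\lambda N_0\lambda W_b\frac{W_a}{W_j}\le A^3\Lambda^{j-a-b}.$$

*Propagation of the noise.* Set $\pi_l=\Lambda^{-\#\{i:\,l_i\ne0\}}$. The indices $k$ and $l$ agree above level $j$. The index $l$ has at most $b+1$ other nonzero digits, while the digits of $k$ strictly between levels $a$ and $j$ are all nonzero. Thus

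$$\mathsf K_{k,l}\,\pi_k/\pi_l\le A^3\Lambda^2\,\Lambda^{-\#\{i\le a:\,k_i\ne0\}} .$$

Given $l$, the index $k$ is determined by $j$, $k_j$, $a$ and $(k_a,\dots,k_1)$. Since $1+Q/\Lambda\le2$,

$$\sum_{k<l}\mathsf K_{k,l}\pi_k\le A^3\Lambda^2Q\,\pi_l\sum_{j\le J}\sum_{a<j}2^a\le A^42^J\pi_l .$$

Let $x_l$ be the input of copy $l$, and let $g_l=\|N_0HW_0x_l\|_2$. Expand $x_l$ in terms of $x$ and the earlier noises. If $b'$ is the level of the highest nonzero digit of $l$, then (16) bounds the contribution of $x$ by $A\Lambda^{-b'}\|x\|\le A\pi_l\|x\|$. With (15),

$$g_l\le A\pi_l\|x\|+\delta\textstyle\sum_{k<l}\mathsf K_{k,l}\,g_k .$$

By induction, $g_l\le2A\pi_l\|x\|$. Since $\sum_l\pi_l\le2^J$, the total noise in the output has $L^2$ norm at most $A\delta\sum_lg_l\le A^{-2}\|x\|$. Adding the noiseless part proves the lemma. ∎

#### Conclusion

*The step sequence.* Choose $m$ so large that $\chi:=\log(2m)/\log(\Lambda/2)\le\min\{1,(1+\omega)/2\}$. Take $\ell=\lceil c_\omega\log(n\kappa L)\rceil$, with $c_\omega$ large. Set $\bar N=\sqrt n/(2A^4\ell^9L)$. Let $J\ge0$ be the smallest integer such that

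$$\bar N(\Lambda/2)^J\ge100\,\kappa\ell^2,$$

and put $N=2^{-J}\bar N$.

If $N\ge\ell^2$, take $\mathcal W_0=\mathcal C_N$ and $N_0=N$. Otherwise take the empty word, which satisfies (15) with $N_0=1$ and $\delta=0$. In both cases $N_0\ge N/\ell^2$, and Lemma 3 applies.

The step sequence repeats the word $(\mathcal Z,\mathcal W_J)$. Its length satisfies

$$\tau\le9n\ell^2(2m)^J\le\bar\tau:=C_m\,n\,\ell^{13}\big(1+L\kappa/\sqrt n\big)^{\chi},$$

which gives the stated bound on $\tau$. All its steps are at most $\bar\tau^3$.

*The nonlinear algorithm.* Equip the centered state $\mathbf z=(\widehat S,\mathsf S)$ with the norm

$$|\mathbf z|=\max\Big\{\|\widehat S\|,\ L^{-1}\big(n^{-1}\textstyle\sum_i\|\mathsf S_i\|^2\big)^{1/2}\Big\}.$$

By (1), $|\mathbf z|=\|\widehat S\|$ at the initial state and at every synchronized state. An iteration with step $\gamma$ multiplies $|\mathbf z|$ by at most $3L(1+\gamma)$.

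For each of the finitely many index sequences of a period, the period map is $C^1$ and fixes $0$. Its differential at $0$ is the period map of the linearized algorithm. So there is $r_0>0$ such that the two maps differ by at most $10^{-3}|\mathbf z|$ when $|\mathbf z|\le r_0$. For affine $G_i$, take $r_0=\infty$. Let $\mathcal U$ be the ball of radius $r_0$ around $s^\star$.

Let $\mathbf z_j$ be the state after $j$ periods. Set $Y_j=\log^+(4|\mathbf z_j|/|\mathbf z_{j-1}|)$ if $0<|\mathbf z_{j-1}|\le r_0$, and $Y_j=0$ otherwise. We bound $\mathbb E[Y_j^2\mid\text{past}]$ in two parts.

- The event that all waiting words of the period succeed contributes at most $16(2\cdot10^{-3})^2$, by Lemma 3 and $\log^+t\le t$.
- Its complement has probability at most $\bar\tau ne^{-\ell}$, and always $Y_j\le\log4+\bar\tau\log(3L(1+\bar\tau^3))$. Since $\bar\tau$ is polynomial in $\ell$ and $n\kappa L$, this part is at most $10^{-3}$ for large $c_\omega$.

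Hence $\mathbb E[Y_j^2\mid\text{past}]\le1/400$. The martingale $U_j=\sum_{i\le j}(Y_i-\mathbb E[Y_i\mid\text{past}])/i$ then satisfies $\mathbb EU_j^2\le1/200$. By Doob's inequality, $\sup_j|U_j|\le1/4$ with probability at least $0.92$. On that event, summation by parts gives, for all $j$,

$$\textstyle\sum_{i\le j}Y_i\le j/2+j/20\le j\log2 .$$

If $\widehat S^0\in\mathcal U$, induction on $j$ now yields $|\mathbf z_j|\le2^{-j}|\mathbf z_0|$. ∎

### 4.4. Proof of Proposition 4

Let $T=\lfloor(\kappa/\sqrt n)^{1/2}\rfloor-1\ge\frac12(\kappa/\sqrt n)^{1/2}$, and split $\mathbb R^{nT}$ into $n$ blocks of size $T$. Let $\Pi_i$ be the projector on block $i$, and $e_i$ the first basis vector of that block. Let $\mathsf A_i$ act on block $i$ as the tridiagonal matrix $(-1,2,-1)$, whose spectrum lies in $[4/(T+1)^2,4]$, and vanish elsewhere. Set

$$M_i=(1-n^{-1/2})\,\mathrm I+\sqrt n\,(\Pi_i-\mathsf A_i/4)\succ0 .$$

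Take $h_i\,\mathrm d\mu=\mathcal N(e_i,M_i)$, $s_i(z)=z$, $\phi(\theta)=\theta$, $\psi(\theta)=\|\theta\|^2/2$ and $\mathsf R=0$. Then $B=\mathrm I$, $G_i(s)=M_is+e_i$, and (1) holds with $L=2$. Moreover

$$\mathrm I-n^{-1}\textstyle\sum_iM_i=\sum_i\mathsf A_i/(4\sqrt n)\succeq\mathrm I/\kappa ,$$

so A5 holds. Every block of $s^\star$ is the same multiple of $(T,T-1,\dots,1)$. Each coordinate therefore carries at most a fraction $3/(nT)$ of $\|s^\star\|^2$.

In each block, the coordinates reached by a span method form an initial segment. An evaluation of $G_i$ extends only the segment of block $i$, by at most one coordinate. After $k$ evaluations, the squared error is thus at least $(1-3k/(nT))\|s^\star\|^2$. Halving the distance requires $k\ge nT/4\ge n^{3/4}\sqrt\kappa/8$. ∎

## 5. REFERENCES

[1] A.P. Dempster, N.M. Laird, and D.B. Rubin, "Maximum likelihood from incomplete data via the EM algorithm," *J. Roy. Stat. Soc. B*, vol. 39, pp. 1–38, 1977.

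[2] R.M. Neal and G.E. Hinton, "A view of the EM algorithm that justifies incremental, sparse, and other variants," in *Learning in Graphical Models*, pp. 355–368, 1998.

[3] J. Chen, J. Zhu, Y.W. Teh, and T. Zhang, "Stochastic Expectation Maximization with variance reduction," in *NeurIPS*, 2018.

[4] B. Karimi, H.-T. Wai, E. Moulines, and M. Lavielle, "On the global convergence of (fast) incremental Expectation Maximization methods," in *NeurIPS*, 2019.

[5] P. Gach, G. Fort, and E. Moulines, "Fast Incremental Expectation-Maximization algorithm: $\sqrt n$ iterations for an $\epsilon$-stationary point?," preprint, 2020.

[6] G. Fort, P. Gach, and E. Moulines, "Fast Incremental Expectation Maximization for finite-sum optimization: nonasymptotic convergence," arXiv:2012.14670.

[7] G. Fort, E. Moulines, and H.-T. Wai, "A Stochastic Path-Integrated Differential EstimatoR Expectation Maximization algorithm," in *NeurIPS*, 2020.

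[8] D. Young, "On Richardson's method for solving linear systems with positive definite matrices," *J. Math. and Phys.*, vol. 32, pp. 243–255, 1953.

[9] V.I. Lebedev and S.A. Finogenov, "Ordering of the iterative parameters in the cyclical Chebyshev iterative method," *USSR Comput. Math. Math. Phys.*, vol. 11, 1971.

[10] N. Agarwal, S. Goel, and C. Zhang, "Acceleration via fractal learning rate schedules," in *ICML*, 2021.

[11] J.M. Altschuler and P.A. Parrilo, "Acceleration by stepsize hedging I: multi-step descent and the silver stepsize schedule," arXiv:2309.07879.

[12] Y. Liu, Z. Zeng, and J. Zhang, "Near optimal pure stepsize adaptation acceleration for gradient descent on nonconvex optimization," arXiv:2611.33931.

[13] R. Salakhutdinov and S. Roweis, "Adaptive overrelaxed bound optimization methods," in *ICML*, 2003.

[14] S. Shalev-Shwartz, "SDCA without duality, regularization, and individual convexity," in *ICML*, 2016.

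[15] Z. Allen-Zhu, "Katyusha X: practical momentum method for stochastic sum-of-nonconvex optimization," in *ICML*, 2018.

[16] D. Zhou and Q. Gu, "Lower bounds for smooth nonconvex finite-sum optimization," arXiv:1901.11224.

[17] J. Mairal, "Incremental majorization-minimization optimization with application to large-scale machine learning," *SIAM J. Optim.*, vol. 25, pp. 829–855, 2015.

[18] S.J. Reddi, S. Sra, B. Póczos, and A. Smola, "Fast incremental method for nonconvex optimization," arXiv:1603.06159.
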